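# Boundary Control of Slender Timoshenko Blades: Failure of the Shear-Beam Design and the Role of Thermoelastic Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping controllers for slender Timoshenko beams are designed on the shear beam, obtained by setting the rotary inertia $\mu$ to zero. We study small positive $\mu$, with the other coefficients fixed, for a rotating blade under thermal and aerodynamic loads and without Kelvin–Voigt damping.

Unless one explicit constant vanishes, the state feedback of Wang and Wang gives an exponentially unstable loop for every small $\mu$, whatever its gains. Their output feedback does so along a sequence $\mu\to0$, and for every small $\mu$ under an explicit inequality. A root damper with gain between $C\mu$ and $1/C$ restores every decay rate below that of the reduced loop.

We then clamp the blade and use the hub speed as the only input. If the strain rate does not enter the heat equation, and the flow and the tip do not dissipate, no linear time-invariant controller using boundary measurements is exponentially stabilizing for all $\mu$ in an interval. If the strain rate enters with the physical sign, the answer is reversed. For almost all parameters and any prescribed decay rate, one finite-dimensional controller, measuring only the hub angle and the root shear strain, attains that rate for all sufficiently small $\mu$.

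## I. Introduction

### A. Motivation

Wang and Wang [1] model an aero-engine blade as a rotating Timoshenko beam coupled to a heat equation. They set $\mu=0$, use a moment at the root to give the reduced equation a Volterra structure, and design a hub torque by backstepping. Their theorems and simulations concern the reduced model.

Two questions about the blade itself remain. Does the controller work when $\mu$ is small but not zero? Can the hub stabilize the blade without the second actuator, and without knowing $\mu$? Both depend on the bending waves that the reduction discards, whose frequencies are of order $\mu^{-1/2}$ or higher.

### B. Boundary control of Timoshenko beams

The shear-beam design goes back to [2], [3], and the slender model remains in use [4]. The design in [2] allows for Kelvin–Voigt damping. Our instability result concerns the undamped beam, as in [1].

For the full beam with fixed coefficients, two boundary inputs give exponential stabilization [5], rapid stabilization [6] and flatness-based tracking [7]. Control of the conservative beam by the hub alone is studied in [8], [9], with open-loop inputs that depend on the exact wave speeds.

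### C. Neglected fast dynamics and thermal damping

Destabilization of neglected modes is known as spillover [10]. The hyperbolic Tikhonov theorem [11] requires a stable fast subsystem, whereas the fast subsystem of [1] is conservative. The uniform estimates in [12] concern dissipative feedback and the limit of large shear stiffness. The sensitivity of wave-type loops to travel times and delays is studied in [13], [14].

Heat conduction alone does not give exponential stability of a Timoshenko beam with unequal wave speeds [15], [16]. In [17], a wave–heat cascade is stabilized by a boundary damper and a finite-dimensional compensator. Our hub controller has the same structure.

### D. Main contribution

1) In contrast to [1], we analyze the loop with $\mu>0$. When the constant $h$ in (12) is nonzero, its state feedback creates an unstable bending mode, whose limiting growth rate we compute (Theorem 1).

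2) We prove that decay rates of the reduced loop carry over to the blade, uniformly in $\mu$, in two situations (Theorem 2). The first is a root damper, which repairs both controllers of [1]. The second is a clamped root with thermoelastic coupling, where no damper is needed.

3) Compared with [6]–[9], we treat a single input with $\mu$ unknown. Without thermoelastic coupling, and with nondissipative flow and tip, no linear time-invariant boundary-measurement controller works on an interval of $\mu$ (Theorem 3). With that coupling, for almost all parameters, a finite-dimensional controller attains any prescribed rate for all small $\mu$ (Theorem 4).

### E. Organization

Section II gives the model. Section III proves instability, Section IV proves uniform stability, and Section V treats the hub alone. Section VI evaluates the growth rate for the data of [1], and Section VII concludes. The longer proofs are in the Appendix.

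### F. Notation

Function spaces are over $(0,1)$. The $L^2$ and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and a prime denotes $\partial_x$. We write $w(0)$ for $w(0,t)$. The constant $C$ may change from line to line and is independent of $\mu$, except in Appendix D. A *mode at* $s\in\mathbb C$ is a nonzero solution whose time dependence is $e^{st}$.

## II. The Rotating Blade and Its Reduced Model

### A. Modeling

The tip is at $x=0$ and the root at $x=1$. The deflection $w$, section rotation $\varphi$, temperature $u$ and hub angle $\theta$ satisfy

$$\epsilon w_{tt}=w_{xx}-\varphi_x+k_1w_t+k_2w_x,\tag{1}$$
$$\mu\varphi_{tt}=\varphi_{xx}+b^2(w_x-\varphi)+\alpha u_x,\tag{2}$$
$$u_t=\kappa u_{xx}+\gamma\varphi_{xt},\tag{3}$$
$$w_x=\varphi-Q_1w-Q_2w_t,\quad \varphi_x=\varsigma\alpha u,\quad u=-pw\qquad(x=0),\tag{4}$$
$$w=R\theta,\quad u=0\qquad(x=1),\qquad\dot\theta=v.\tag{5}$$

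All constants are real, with $\epsilon,b,\kappa,R>0$ and $0<\mu\le1$. We put $\tau=\sqrt\epsilon$ and assume $Q_2\ne\tau$, as in [1].

The model of [1] has $\varsigma=1$ and $\gamma=0$. A moment-free tip has $\varsigma=-1$, and we allow both signs. The term $\gamma\varphi_{xt}$ is the *thermoelastic coupling*, and its physical sign is $\alpha\gamma>0$. The external heat flux of [1] is an additive input, which we set to zero.

We consider two roots. The *hinged root* carries a moment actuator:

$$\varphi_x(1)=m-d\varphi_t(1),\qquad m=\varsigma\alpha\cosh(b)\,u(0)-\int_0^1\cosh(b(1-y))(b^2w_y+\alpha u_y)\,dy.\tag{6}$$

Here $m$ is the moment law of [1], and $d\ge0$ is a damper gain, which is zero in [1]. The *clamped root* has no actuator:

$$\varphi(1)=-\theta.\tag{7}$$

The *reduced model* is obtained by setting $\mu=d=0$.

### B. Reformulation

Let $\xi=\tau w_t+w_x$, $\eta=\tau w_t-w_x$ and $\rho=(\tau+Q_2)/(\tau-Q_2)$. Then

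$$\tau\xi_t=\xi_x+r(\xi,\eta)-\varphi_x,\qquad\tau\eta_t=-\eta_x+r(\xi,\eta)-\varphi_x,\tag{8}$$
$$\eta(0)=\rho\xi(0)+(1+\rho)(Q_1w(0)-\varphi(0)),\qquad\xi(1)+\eta(1)=2\tau Rv,\tag{9}$$

where $r(\xi,\eta)=k_1(\xi+\eta)/(2\tau)+k_2(\xi-\eta)/2$. Prescribing the hub speed $v$ amounts to prescribing $\xi(1)$.

### C. Hub laws

We use two classes of laws. Their coefficients are independent of $\mu$, and $\omega$ denotes a finite-dimensional controller state.

**Type I.** These are the laws

$$\xi(1)=\ell_1,\qquad\dot\omega=\ell_2+c_1\xi(0)+c_2\eta(1),\tag{10}$$

where $\ell_1,\ell_2$ are bounded linear functions of $(w,w_t,u)\in H^1\times L^2\times H^1$ and $\omega$. For the clamped root they do not depend on $u$.

The state feedback of [1] is of this type, with $\omega=\xi(1)$. Indeed, differentiate the second relation in (9) and insert (8) and the hub equation. The term of the torque containing $\eta_x(1)$ cancels the one from (8), and (10) remains. When $d>0$, we add a multiple of $d\varphi_t(1)$ to the torque so that (10) is unchanged.

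**Type II.** These laws contain an observer:

$$\begin{gathered}\tau\hat\xi_t=\hat\xi_x+r(\hat\xi,\hat\eta)+c_0\hat u+g_1,\qquad\tau\hat\eta_t=-\hat\eta_x+r(\hat\xi,\hat\eta)+c_0\hat u+g_2,\\
\hat u_t=\kappa\hat u_{xx},\quad\hat u(0)=c_1\omega,\quad\hat u(1)=0,\quad\dot\omega=g_3,\\
\hat\eta(0)=\rho\xi(0)+c_2w(0),\quad\hat\xi(1)=c_3\omega,\quad\xi(1)=\hat\eta(1)-\eta(1)+c_4\omega.\end{gathered}\tag{11}$$

The terms $g_1,g_2\in H^1$ and $g_3$ are bounded linear functions of $(\hat\xi,\hat\eta,\hat u)\in L^2\times L^2\times H^1$ and of $\omega,w(0),\xi(0),\hat\xi(0),\eta(1),\hat\eta(1)$.

By the same cancellation, the output feedback of [1] is of this type. There $\omega$ consists of $\hat\xi(1)$, the error in the estimated hub speed, and the estimates of the tip displacement and the disturbance.

## III. Instability of the Shear-Beam Design

For $n\ge0$ put $e_n=\cos n\pi x$, $\nu_n=(b^2+n^2\pi^2)^{1/2}$, and

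$$h=b^2-(1+\varsigma)\alpha p,\qquad\sigma_n=\frac{h\,((-1)^n\cosh b-1)}{2(\tau-Q_2)\,\nu_n^2\,\|e_n\|^2},\qquad\sigma=\max\{\sigma_0,\sigma_1\}.\tag{12}$$

If $h\ne0$, then $\sigma_0\sigma_1<0$, so $\sigma>0$. A moment-free tip always has $h=b^2\neq0$.

**Theorem 1.** *Consider the hinged root with $\gamma=0$ and $h\ne0$. Let $a(\mu)$ be the supremum of $\operatorname{Re}s$ over the closed-loop modes.*

*1) Take any law of type I and $d=d_0\mu$ with $d_0\ge0$ fixed. For each $n$, as $\mu\to0$, there is a mode at*

$$s=\frac{i\nu_n}{\sqrt\mu}+\sigma_n-\frac{d_0}{2\|e_n\|^2}+o(1).$$

*In particular, $\liminf_{\mu\to0}a(\mu)\ge\sigma>0$ when $d=0$.*

*2) Take any law of type II and $d=0$. Then*

$$\limsup_{\mu\to0}a(\mu)\ge\sigma,\qquad\liminf_{\mu\to0}a(\mu)\ge\sigma-\frac1{2\tau}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** A fast bending mode radiates a shear wave from the tip, which accounts for the term $-1$ in (12). The moment law returns the resulting tip motion to the root, multiplied by $\cosh b$. This second effect is always the larger, and its sign alternates with $n$. No design gain appears in $\sigma_n$.

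## IV. Stability Uniformly in the Rotary Inertia

This section treats two cases:

- **(H)** the hinged root with $\gamma=0$;
- **(C)** the clamped root with $\alpha\gamma>0$.

The closed-loop state $Y$ has the norm

$$\|Y\|_\mu^2=\|w\|_{H^1}^2+\|w_t\|^2+\|\varphi\|_{H^1}^2+\mu\|\varphi_t\|^2+\|u\|_U^2+|\omega|^2,$$

plus $\|\hat\xi\|^2+\|\hat\eta\|^2+\|\hat u\|_{H^1}^2$ for type II. Here $U=H^1$ in case (H), as in [1], and $U=L^2$ in case (C). The boundary conditions that are continuous for this norm are imposed in the state space.

### A. The fast subsystem

We subtract a static rotation $L$ from $\varphi$. In case (H), put $q=0$ and let $L$ solve

$$L''-b^2L+b^2w'+\alpha u'=0,\qquad L'(0)=\varsigma\alpha u(0),\quad L'(1)=m.$$

In case (C), put $q=u+p(1-x)w(0)$ and let $L$ solve

$$L''-b^2L+b^2w'+\alpha pw(0)=0,\qquad L'(0)=-\varsigma\alpha pw(0),\quad L(1)=-w(1)/R.$$

Integration by parts in the weak formulation, and in (6), gives

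$$\|L\|_{H^1}\le C(\|w\|+|w(0)|+|w(1)|+\|u\|),\tag{13}$$

where the term $\|u\|$ is absent in case (C). The functions $\psi=\varphi-L$ and $\chi=\varphi_t$ satisfy

$$\psi_t=\chi+f_1,\qquad\mu\chi_t=\psi''-b^2\psi+\alpha q'+\sqrt\mu f_2,\qquad q_t=\kappa q''+\gamma\chi'+f_3.\tag{14}$$

The boundary conditions are $\psi'(0)=q(0)=q(1)=0$, together with

$$\psi'(1)=-d\chi(1)\ \text{ in case (H)},\qquad\psi(1)=0\ \text{ in case (C)}.$$

In the closed loop $f_1=-L_t$ and $f_2=0$. Also $f_3=0$ in case (H) and $f_3=p(1-x)w_t(0)$ in case (C). We measure $Z=(\psi,\sqrt\mu\chi,q)$ and $f=(f_1,f_2,f_3)$ in $H^1\times L^2\times L^2$.

**Lemma 1.** *In cases (H) and (C), a law of type I or II defines a strongly continuous semigroup with $\|Y(t)\|_\mu\le Ce^{Ct}\|Y(0)\|_\mu$. The constant is independent of $\mu\in(0,1]$ and $d\ge0$.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Consider a sequence of solutions of (14) with $\partial_t$ replaced by $s$. Suppose that $Z$, $f$ and $\operatorname{Re}s$ are bounded, $|s|\to\infty$ and $\mu\to0$. In case (H), suppose also that $d\to0$ and $\mu/d\to0$. Then $Z\to0$.*

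*Proof.* See Appendix C. ∎

In case (C), the reason is as follows. A fast bending vibration is adiabatic, so its temperature is $\gamma\psi'$. The hub keeps the root temperature at zero. A weakly damped vibration would therefore have $\psi(1)=\psi'(1)=0$, which forces it to vanish.

### B. Result for the closed loop

**Theorem 2.** *Let $\delta>0$. Take a law of type I or II for which the reduced loop has no mode in $\operatorname{Re}s\ge-\delta$. Then there is $C$ such that*

$$\|Y(t)\|_\mu\le Ce^{-\delta t}\|Y(0)\|_\mu\qquad(t\ge0)\tag{15}$$

*in case (H) whenever $C\mu\le d\le1/C$, and in case (C) whenever $\mu\le1/C$.*

*Proof.* We use the quantitative Gearhart–Prüss theorem [18]. If a semigroup on a Hilbert space has norm at most $Me^{Mt}$, and its resolvent has norm at most $M$ on $\operatorname{Re}s\ge-\delta$, then the semigroup has norm at most $C(M,\delta)e^{-\delta t}$.

Let $\mathcal A$ be the generator. By Lemma 1, it suffices to prove $\|Y\|_\mu\le C\|(s-\mathcal A)Y\|_\mu$ uniformly in each strip $-\delta\le\operatorname{Re}s\le C$. This estimate also excludes spectrum from the strip, by continuation from the right.

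We argue by contradiction, as in [19]. Take a sequence with $\|Y\|_\mu=1$, $\|(s-\mathcal A)Y\|_\mu\to0$ and $\mu\to0$. In case (H) we also have $d\to0$ and $\mu/d\to0$.

*Bounded $s$.* The velocity components equal $sw+o(1)$ and $s\varphi+o(1)$ in $H^1$. The equations then bound $w,\varphi,u,\hat u$ in $H^2$ and $\hat\xi,\hat\eta$ in $H^1$. Moreover $\sqrt\mu\chi\to0$ and $d\chi(1)\to0$. A subsequence converges in norm to a mode of the reduced loop in $\operatorname{Re}s\ge-\delta$, contrary to the hypothesis.

*Unbounded $s$.* Lemma A in Appendix A shows that $\xi,\eta,\hat\xi,\hat\eta$ are bounded in the supremum norm. Hence $\|sw\|_\infty$ and $|s\omega|$ are bounded.

In case (H), the function $u+p(1-x)w(0)$ solves the Dirichlet problem for $s-\kappa\partial_x^2$ with a source bounded in $L^2$. So $\|su\|=O(1)$ and $u\to0$ in $H^1$. Likewise $\hat u\to0$ in $H^1$.

By (13), $sL$ is bounded in $H^1$. Thus $Z$ solves (14) with bounded $f$, and Lemma 2 gives $Z\to0$. Consequently $\varphi\to0$ in $H^1$, $\sqrt\mu\chi\to0$ in $L^2$, and $u\to0$ in $U$.

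The relations (A.2)–(A.4) now hold with errors $o(1)$ and with $\varphi(0)\to0$. They force $\xi,\eta,\hat\xi,\hat\eta\to0$. Hence $\|Y\|_\mu\to0$, a contradiction. ∎

**Remark 2.** In case (H), one fixed small $d$ works for all small $\mu$. By Theorem 1, when $h\neq0$ the lower bound on $d$ cannot be replaced by $o(\mu)$ for laws of type I.

## V. Output Feedback from the Hub Alone

The root is now clamped, and $v$ is the only input.

### A. Impossibility without thermoelastic coupling

Let $P_\mu(s)$ be the transfer function from $v$ to the column of all boundary values of $w,\varphi,u,w_x,\varphi_x,w_t,\varphi_t$. A controller is a meromorphic row $K(s)$, which need not be rational.

**Definition 1.** The controller $K$ *stabilizes $P_\mu$ with rate $\delta$* if $S=(1-KP_\mu)^{-1}$ exists and $S$, $SK$, $P_\mu S$, $P_\mu SK$ are bounded and analytic in $\operatorname{Re}s>-\delta$.

This is the usual notion of internal stability [20]. For $\rho\ne0$, the high-frequency shear waves of the uncontrolled blade have the growth rate

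$$\sigma_w=\frac{k_1}{2\epsilon}+\frac{\log|\rho|}{2\tau}.$$

**Theorem 3.** *Let $\gamma=0$, $\rho\ne0$ and $\delta>\max\{0,-\sigma_w\}$. For every $K$, the set of $\mu$ for which $K$ stabilizes $P_\mu$ with rate $\delta$ is nowhere dense.*

*In particular, let $k_1\ge0$ and $Q_2\ge0$. Then no $K$ stabilizes $P_\mu$ with a positive rate for all $\mu$ in an interval, even if the rate may depend on $\mu$.*

*Proof.* See Appendix D. ∎

### B. A finite-dimensional controller with thermoelastic coupling

Put $\mu=0$ and replace $\partial_t$ by $s$. The solutions of (1)–(4) are parametrized by $(w(0),\varphi(0),u'(0))\in\mathbb C^3$. Regard boundary values at $x=1$ as row vectors acting on this space, and define

$$N(s)=\det\begin{pmatrix}u(1)\\w(1)+R\varphi(1)\\-\varphi(1)\end{pmatrix},\qquad D(s)=\det\begin{pmatrix}u(1)\\w(1)+R\varphi(1)\\\tau sw(1)+w'(1)\end{pmatrix}.$$

These functions are entire in $s$ and in $\Pi=(k_1,k_2,b^2,\alpha,\gamma,p,Q_1,R)$. The quotient $N/D$ is the reduced transfer function from $\xi(1)$ to $\theta$.

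**Lemma 3.** *1) If $\alpha\gamma>0$, then in each half-plane $\operatorname{Re}s\ge-\delta$ the function $D$ has finitely many zeros, and $N/D=O(1/s)$ at infinity.*

*2) Fix $\epsilon,\kappa,Q_2,\varsigma$. For Lebesgue-almost every $\Pi$ with $b^2,R,\alpha\gamma>0$, the functions $N$ and $D$ have no common zero in $\mathbb C$.*

*Proof.* See Appendix E. ∎

**Theorem 4.** *Let $\alpha\gamma>0$ and $\delta>0$, and suppose that $N$ and $D$ have no common zero in $\operatorname{Re}s\ge-\delta$. Then there are real matrices $A_c,B_c,C_c$ and a constant $C$ such that*

$$v=\frac{C_c\omega-w_x(1,t)}{\tau R},\qquad\dot\omega=A_c\omega+B_c\theta\tag{16}$$

*gives (15) for all $0<\mu\le1/C$. For almost every $\Pi$, as in Lemma 3, this applies to every $\delta>0$.*

*Proof.* Let $\Omega=\{\operatorname{Re}s\ge-\delta\}$ and $e(s)=(s+\delta+1)^{-1}$. Let $\mathcal B$ be the algebra of continuous functions on $\Omega\cup\{\infty\}$ that are analytic in the interior. It is a copy of the disc algebra.

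Let $s_1,\dots,s_J$ be the zeros of $D$ in $\Omega$, with multiplicity, and put

$$D_1=e^J\prod_j(s-s_j),\qquad N_1=eD_1N/D.$$

By Lemma 3, both belong to $\mathcal B$. They have no common zero, including at infinity, so they generate $\mathcal B$ as an ideal. Rational functions are dense in $\mathcal B$, so there are rational $x,y\in\mathcal B$ with

$$|xD_1-yN_1-1|<\tfrac12\quad\text{on }\Omega\cup\{\infty\}.$$

Averaging with the conjugate functions makes their coefficients real.

Since $x(\infty)\ne0$, the quotient $ey/x$ is strictly proper. Write it in lowest terms as $n_c/d_c$ with $d_c$ monic, and take a minimal realization $(A_c,B_c,C_c)$. The displayed inequality shows that $d_cD-n_cN$ has no zero in $\Omega$.

The law (16) reads $\xi(1)=C_c\omega$, so it is of type I. By a Schur complement, the characteristic determinant of the reduced loop is $d_cD-n_cN$. Theorem 2 now gives (15). ∎

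**Remark 3.** The signal $w_x(1)$ is the root shear strain minus $\theta$. The estimates of Appendix B allow disturbances in (16) and bound all the boundary signals in $L^2_{\rm loc}$. Hence (16) also stabilizes in the sense of Definition 1, with any rate below $\delta$.

A torque that realizes (16) requires $w_{xt}(1,t)$, just as the torque in [1] requires $\eta_x(1,t)$. Both laws cancel a reflection, and we claim no delay margin; see [14].

## VI. Application

The material data tabulated in [1] give $b^2\approx7.41$ and $\cosh b\approx7.64$. For a moment-free tip with $Q_2=0$, formula (12) gives

$$\sigma=\frac{\cosh b-1}{2\tau}\approx\frac{3.3}{\tau}.$$

As $\mu\to0$ under state feedback, the lowest bending mode is thus amplified by a factor of about $760$ during each round trip of the shear wave. Since $\sigma>1/(2\tau)$, the output-feedback loop is also unstable for every small $\mu$.

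These are limiting statements. The ratio $\mu/\epsilon$ is the effective shear modulus divided by Young's modulus, about $0.21$ for the tabulated steel. We have not computed how small $\mu$ must be, and make no claim for that particular value.

## VII. Conclusion

Stability of the shear-beam loop does not imply stability of the slender Timoshenko blade. It does so when the discarded bending waves are damped, either by a root damper or by heat conduction at a clamped root. For almost all blades with nondissipative flow and tip, thermoelastic coupling decides whether a linear time-invariant hub controller with boundary measurements can work without knowing the small parameter $\mu$.

Explicit bounds on $\mu$, and exact tip regulation under an external heat flux, are left for future work.

## Appendix

### A. Proof of Theorem 1

**Lemma A.** *Let $\Lambda$ be real and diagonal with distinct nonzero entries. Let $M$ be a constant matrix with diagonal part $M_0$. If $y'=(s\Lambda+M)y+g$, with $s$ large in a fixed vertical strip, then uniformly in $x$,*

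$$y(x)=e^{(s\Lambda+M_0)x}y(0)+O\big(|y(0)|/|s|+\|g\|_{L^1}\big).$$

*The term $\|g\|_{L^1}$ may be replaced by $\|g\|_{H^1}/|s|$.*

*Proof.* Choose $B$ with $B\Lambda-\Lambda B=M-M_0$. The substitution $y=(I+B/s)\tilde y$ gives $\tilde y'=(s\Lambda+M_0+O(1/s))\tilde y+O(|g|)$. The exponential is bounded in the strip, so Gronwall's inequality applies. For the last assertion, apply this to $y+(s\Lambda)^{-1}g$. ∎

**Step 1: the shear wave driven by a given $\varphi\in H^1$.** Replace $\partial_t$ by $s$, large in a vertical strip. Then

$$u=-pw(0)\frac{\sinh(\sqrt{s/\kappa}\,(1-x))}{\sinh\sqrt{s/\kappa}},$$

and therefore

$$|s|^{1/4}\|u\|+|s|^{-1/4}\|u'\|+\|u'\|_{L^1}\le C|w(0)|.\tag{A.1}$$

The same bound holds for $\hat u$, with $|\omega|$ on the right.

Let $y=(\xi,\eta)$ for type I and $y=(\xi,\eta,\hat\xi,\hat\eta)$ for type II. Both $w=(\xi+\eta)/(2\tau s)$ and $\omega$ are $O(\|y\|_\infty/|s|)$. Apply Lemma A to each pair, using its last assertion for $g_1,g_2$. It follows that $y$ is determined by $y(0)$ and $\varphi$, and that

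$$\xi(x)\simeq e^{(\tau s-k_1/2\tau-k_2/2)x}\xi(0),\qquad\eta(x)\simeq e^{(-\tau s+k_1/2\tau-k_2/2)x}\eta(0).\tag{A.2}$$

The same relations hold for $\hat\xi,\hat\eta$. Here $\simeq$ allows an error $o(|y(0)|)+O(\|\varphi'\|)$. For fixed smooth $\varphi$, the second error is $o(1)$.

The exponentials in (A.2) tend weakly to zero, so $\ell_1\simeq0$. The boundary conditions become

$$\eta(0)-\rho\xi(0)\simeq-(1+\rho)\varphi(0),\tag{A.3}$$

$$\begin{aligned}&\text{type I:}&&\xi(1)\simeq0,\\&\text{type II:}&&\hat\eta(0)\simeq\rho\xi(0),\quad\xi(1)\simeq\hat\eta(1)-\eta(1),\quad\hat\xi(1)\simeq0.\end{aligned}\tag{A.4}$$

This linear system for $y(0)$ has a uniformly bounded inverse. For type II, one solves first for $\hat\eta-\eta$ and then for $\xi$.

Hence $w$ and $u$ are uniquely determined by $\varphi$. They are analytic in $s$ and satisfy $\|sw\|_\infty+\|su\|\le C\|\varphi\|_{H^1}$. For $\varphi=e_n$, both $sw$ and $su$ tend weakly to zero in $L^2$, and

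$$sw(0)=-\frac{1-Ae^{-2\tau s}}{\tau-Q_2}+o(1).\tag{A.5}$$

Here $A=0$ for type I and $A=(1+\rho)e^{k_1/\tau}$ for type II.

**Step 2: the bending equation.** Test (2) with $\phi\in H^1$ and integrate by parts, both there and in (6). The terms containing $w(1)$ cancel, leaving

$$(\mu s^2+b^2)\int_0^1\varphi\phi+\int_0^1\varphi'\phi'=F(\phi),\tag{A.6}$$

where

$$F(\phi)=hw(0)\big(\phi(1)\cosh b-\phi(0)\big)-d\,s\,\varphi(1)\phi(1)-\int_0^1(b^2w+\alpha u)\big(\phi'+b\sinh(b(1-x))\phi(1)\big)dx.$$

Let $s=i\nu_n/\sqrt\mu+z$ with $z$ in a compact set, and let $d=d_0\mu$. By Step 1, the map $\varphi\mapsto F$ from $H^1$ to its dual has norm $O(1/|s|)$.

The left side of (A.6) has the eigenvalues $\mu s^2+\nu_j^2$, which tend to $\nu_j^2-\nu_n^2$. It is therefore uniformly invertible on the complement of $e_n$. Solving on that complement gives $\varphi=e_n+O(1/s)$ in $H^1$, analytically in $z$.

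One equation remains, namely (A.6) with $\phi=e_n$. Multiply it by $s$, and use (A.5) together with $s(\mu s^2+\nu_n^2)=-2\nu_n^2z+o(1)$. The result is

$$z=\sigma_n(1-Ae^{-2\tau s})-\frac{d_0}{2\|e_n\|^2}+o(1),\tag{A.7}$$

locally uniformly in $z$. For $A=0$, Rouché's theorem proves part 1.

For part 2, choose $n$ with $\sigma_n=\sigma$. Along a subsequence, $e^{-2i\tau\nu_n/\sqrt\mu}$ tends to some $\lambda$. With $W=2\tau(z-\sigma)$, the limiting equation is

$$We^W=-2\tau\sigma A\lambda e^{-2\tau\sigma}.$$

The principal branch of the Lambert function gives a root with $\operatorname{Re}W\ge-1$ [21]. Every unimodular $\lambda$ arises from some sequence $\mu\to0$, and one choice of $\lambda$ gives a root $W>0$. Hurwitz's theorem yields both inequalities. ∎

### B. Proof of Lemma 1

**The slow part.** Let $T\le1$ and regard $\varphi\in L^2(0,T;H^1)$ as given. The slow part consists of (8), (9), the hub law and, in case (H), the heat equation.

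Integration along characteristics bounds the transport states in $C([0,T];L^2)$ and their traces in $L^2(0,T)$. The bound is in terms of the initial data, the sources in $L^1(0,T;L^2)$, and the boundary sources in $L^2(0,T)$. After their boundary values are lifted, the heat equations have sources in $L^2(0,T;L^2)$. Their solutions therefore lie in $C([0,T];H^1)\cap H^1(0,T;L^2)$.

The remaining couplings are absorbed for small $T$. This gives a unique slow state $Y_s$. By (13),

$$\sup_{t\le T}\|Y_s(t)\|^2+\int_0^T\|f\|^2dt\le C\Big(\|Y_s(0)\|^2+\int_0^T\|\varphi\|_{H^1}^2dt\Big).\tag{B.1}$$

**The fast part.** It suffices to consider real solutions of (14). Put

$$E=\tfrac12\big(\|\psi'\|^2+b^2\|\psi\|^2+\mu\|\chi\|^2+(\alpha/\gamma)\|q\|^2\big),$$

omitting the last term in case (H). For $f=0$, the Lumer–Phillips theorem gives a contraction semigroup. For smooth solutions in case (H), we have $\dot E\le C\sqrt E\,\|f\|$.

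In case (C) we have $\chi(1)=-f_1(1)$, and

$$\dot E=-\frac{\alpha\kappa}{\gamma}\|q'\|^2-\psi'(1)f_1(1)+O(\sqrt E\,\|f\|).$$

The multiplier $I=\mu\int_0^1(2x-1)\chi\psi'\,dx$ satisfies $|I|\le E$ and

$$\dot I=\tfrac12\big(\psi'(1)^2+\mu\chi(1)^2+\mu\chi(0)^2\big)+O\big(E+\sqrt E(\|q'\|+\|f\|)\big).$$

Young's inequality gives $\frac{d}{dt}(E-I/2)\le C(E+\|f\|^2)$. By density, in both cases,

$$\sup_{t\le T}\|Z(t)\|^2\le C\Big(\|Z(0)\|^2+\int_0^T\|f\|^2dt\Big).\tag{B.2}$$

By (13), (B.1) and (B.2), the map $\varphi\mapsto L+\psi$ has Lipschitz constant $C\sqrt T$ on $C([0,T];H^1)$. It is a contraction for some $T$ independent of $\mu$ and $d$. Iterating in time proves the lemma. ∎

### C. Proof of Lemma 2

Put $k=\sqrt\mu\,|s|$ and $c=\sqrt\mu\chi$. It suffices to prove convergence along subsequences. The first two equations of (14) give

$$\psi''=\sqrt\mu\,s\,c+b^2\psi-\alpha q'-\sqrt\mu f_2,\qquad c'=\sqrt\mu\,s\,\psi'-\sqrt\mu f_1'.\tag{C.1}$$

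In the derivative of $|\psi'|^2+|c|^2$, only the real part of $s$ appears. For $H=|\psi|+|\psi'|+|c|$, Gronwall's inequality therefore gives

$$\|H\|_\infty\le C\big(H(x_0)+\|q'\|+\sqrt\mu\big)\quad\text{for every }x_0\in[0,1].\tag{C.2}$$

**Case (H).** The stationary energy identity gives $d|\chi(1)|^2=O(1)$. Thus $\psi'(1)=O(\sqrt d)$ and $c(1)=O(\sqrt{\mu/d})$ tend to zero. So does $k|\psi(1)|\le|c(1)|+C\sqrt\mu$.

If $k$ is bounded below, (C.2) with $x_0=1$ gives $Z\to0$.

If $k\to0$, then $\psi''-b^2\psi\to0$ in $L^2$, and the Neumann data of $\psi$ tend to zero. So $\psi\to0$ in $H^1$, and $c=\sqrt\mu(s\psi-f_1)\to0$.

**Case (C).** Since $\chi(1)=-f_1(1)$ is bounded, the energy identity gives $\|q'\|^2\le C(1+|\psi'(1)|)$. Averaging (C.2) over $x_0$ gives $\|\psi'\|_\infty\le C(1+\|q'\|)$. Hence $\|q'\|$ and $\|\psi'\|_\infty$ are bounded.

Put $g=q-\gamma\psi'$. Divided by $s$, the heat equation reads

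$$g=\kappa q''/s+O(1/s)\quad\text{in }L^2.\tag{C.3}$$

Thus $\|q''\|=O(|s|)$, and interpolation gives $\|q'\|_\infty=O(|s|^{1/2})$. Also $\|g\|_\infty\le C$, and $\|g'\|\le C(1+k)$ by (C.1). Pairing (C.3) with $g$ and integrating by parts yields

$$\|g\|^2\le C\big(|s|^{-1/2}+(1+k)/|s|\big)\to0.$$

Along a subsequence, $q\to q_\infty$ in $L^2$, with $q_\infty\in H_0^1$. Therefore $\psi\to\psi_\infty$ in $H^1$, with $\gamma\psi_\infty'=q_\infty$. In particular,

$$\psi_\infty\in H^2,\qquad\psi_\infty(1)=\psi_\infty'(1)=0.\tag{C.4}$$

Eliminating $\chi$ gives

$$(\mu s^2+b^2)\psi-(\psi'+\alpha q)'=\sqrt\mu f_2+\mu sf_1.$$

If $k\to\infty$, dividing by $\mu s^2$ shows that $\psi_\infty=0$. If $\mu s^2$ has a finite limit $l$, then $(1+\alpha\gamma)\psi_\infty''=(l+b^2)\psi_\infty$, and (C.4) again gives $\psi_\infty=0$. Hence $\psi\to0$ in $H^1$ and $q\to0$ in $L^2$.

Finally, pair the second equation of (14) with $\psi=(\chi+f_1)/s$. This gives

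$$(s/\bar s)\|c\|^2+\|\psi'\|^2+b^2\|\psi\|^2+\alpha\langle q,\psi'\rangle=O(\sqrt\mu),$$

so $c\to0$. ∎

### D. Proof of Theorem 3

As in the theory of strong stability [13], we use the fact that a small change of travel time produces an arbitrary phase at high frequency.

Suppose that the set of stabilized $\mu$ is dense in an open interval. Choose a stabilized $\mu_0$ in this interval such that $\beta=\sqrt{\mu_0}$ is not an integer multiple of $\tau$. Let $\varpi_j=2\pi j/\tau$, and pass to a subsequence along which $e^{-i\beta\varpi_j}\to\lambda_0$.

For each unimodular $\lambda$, density provides stabilized values $\mu_j\to\mu_0$ with $e^{-i\sqrt{\mu_j}\varpi_j}\to\lambda$. Write

$$s=i\varpi_j+z,\qquad\zeta=\lambda e^{-\beta z},\qquad\zeta_0=\lambda_0e^{-\beta z},\qquad\operatorname{Re}z>-\delta.$$

**Step 1: the limiting plant.** Let $y_\pm=\sqrt\mu\,s\varphi\pm\varphi'$. Apply Lemma A to $y=(\xi,\eta,y_+,y_-)$, with $\Lambda=\operatorname{diag}(\tau,-\tau,\sqrt\mu,-\sqrt\mu)$. Its estimate is uniform for $\mu$ near $\mu_0$.

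The quantities $w$, $\varphi$ and, by (A.1), $\|u'\|_{L^1}$ are $O(\|y\|_\infty/|s|)$. In the limit the two waves therefore separate:

$$a_w(z)\,\xi(1)=2\tau Rv,\qquad a_w(z)=1+\rho e^{k_1/\tau-2\tau z},$$
$$(1+\zeta^2)y_+(1)=-2\beta v,\qquad y_\pm(0)=\zeta y_+(1),\qquad y_-(1)=\zeta^2y_+(1).$$

Cramer's rule gives $P_{\mu_j}(s)=n_j(z)/a_j(z)$, with $a_j,n_j$ analytic and, locally uniformly,

$$a_j\to(1+\zeta^2)a_w,\qquad n_j\to(1+\zeta^2)n_w(z)+a_wn_b(\zeta).$$

Here $n_w$ is entire, and $n_b(\zeta)=p_0+p_1\zeta+p_2\zeta^2$ is a vector polynomial that never vanishes. Neither function depends on $\lambda$. The same formulas hold for $P_{\mu_0}$, with $\zeta_0$ in place of $\zeta$.

Let $\mathcal D$ be the discrete set of $z$ at which $a_w(1+\zeta_0^2)=0$.

**Step 2: the limiting controller.** Write $S_\mu=(1-KP_\mu)^{-1}$ and $V_\mu=S_\mu K$. By Montel's theorem, along a further subsequence, $S_{\mu_0}(s)$ and $V_{\mu_0}(s)$ converge to bounded analytic functions $S(z)$ and $V(z)$. This subsequence does not depend on $\lambda$.

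The matrix $P_{\mu_0}V_{\mu_0}$ is bounded, and $\xi(1)$ is a combination of the outputs. Hence $V/a_w$ is bounded. Thus $V$ vanishes at the zeros of $a_w$, and $G=S-Vn_w/a_w$ is analytic. The identity $S_{\mu_0}-V_{\mu_0}P_{\mu_0}=1$ gives

$$G=1+\frac{Vn_b(\zeta_0)}{1+\zeta_0^2}.\tag{D.1}$$

Treating $\zeta$ as an independent variable, define

$$F(z,\zeta)=(1+\zeta^2)G(z)-V(z)n_b(\zeta)=F_0(z)+F_1(z)\zeta+F_2(z)\zeta^2.$$

By (D.1), $F\to1$ as $\operatorname{Re}z\to\infty$, uniformly for $|\zeta|\le e^{-\beta\operatorname{Re}z}$.

**Step 3: no zeros on a circle.** Put $\Delta_j=S_{\mu_0}a_j-V_{\mu_0}n_j$. Then

$$\binom{a_j}{n_j}\,(S_{\mu_0},V_{\mu_0})=\Delta_j\binom{1}{P_{\mu_j}}(S_{\mu_j},V_{\mu_j}).$$

The matrix multiplying $\Delta_j$ is analytic, by Definition 1. On a compact set disjoint from $\mathcal D$, and for large $j$, neither factor on the left vanishes. For the first factor this follows from Step 1. For the second it follows from $S_{\mu_0}-V_{\mu_0}P_{\mu_0}=1$, because $P_{\mu_0}$ is finite there.

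So $\Delta_j$ has no zero on that set. Its limit is $a_w(z)F(z,\lambda e^{-\beta z})$, which is not identically zero. Since $\lambda$ is arbitrary, Hurwitz's theorem gives

$$F(z,\zeta)\ne0\quad\text{for }z\notin\mathcal D,\ |\zeta|=e^{-\beta\operatorname{Re}z}.$$

**Step 4: the contradiction.** The number of roots of $F(z,\cdot)$ inside this circle is constant on the connected complement of $\mathcal D$. It is zero for large $\operatorname{Re}z$, hence everywhere. Therefore $F_0\ne0$ and $|F_2/F_0|\le e^{2\beta\operatorname{Re}z}$ off $\mathcal D$.

The quotient $F_2/F_0$ thus extends analytically across $\mathcal D$. It is also bounded for large $\operatorname{Re}z$, where $F_0\to1$. The maximum principle for bounded functions on a half-plane gives

$$|F_2/F_0|\le e^{-2\beta\delta}<1\qquad(\operatorname{Re}z>-\delta).$$

The zeros of $a_w$ lie on the line $\operatorname{Re}z=\sigma_w>-\delta$, with spacing $\pi/\tau$. Those of $1+\zeta_0^2$ have spacing $\pi/\beta$. Since $\beta/\tau$ is not an integer, some zero $z_*$ of $a_w$ is not a zero of $1+\zeta_0^2$.

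At $z_*$ we have $V=0$ and, by (D.1), $G=1$. So $F_0(z_*)=F_2(z_*)=1$, a contradiction.

If $k_1,Q_2\ge0$, then $|\rho|\ge1$ and $\sigma_w\ge0$. The last assertion follows from Baire's theorem, applied with $\delta=1,\frac12,\frac13,\dots$ ∎

### E. Proof of Lemma 3

Consider solutions of (1)–(5), (7) with $\mu=0$ and $\partial_t$ replaced by $s$. They form a space $\mathcal S$ of dimension at least one. We have $N(s)=0$ exactly when a nonzero element of $\mathcal S$ has $\theta=0$. Likewise, $D(s)=0$ exactly when a nonzero element has $\xi(1)=0$.

**A wave estimate.** Let $\lambda_\pm$ be the roots of $\lambda^2+k_2\lambda=\epsilon s^2-k_1s$. Suppose that

$$\operatorname{Re}\lambda_+\ge-C,\qquad\operatorname{Re}\lambda_-\le C,\qquad|\lambda_+-\lambda_-|\le C|Q_1+Q_2s+\lambda_-|.\tag{E.1}$$

The functions $y_\pm=w'-\lambda_\mp w$ satisfy $y_\pm'=\lambda_\pm y_\pm+\varphi'$. The tip condition reads

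$$(Q_1+Q_2s+\lambda_-)w(0)=\varphi(0)-y_+(0).$$

Integrating $y_+$ from the root, and then $y_-$ from the tip, gives

$$|\lambda_+-\lambda_-|\,\|w\|_\infty\le C\big(|w'(1)-\lambda_-w(1)|+\|\varphi\|_{H^1}\big).\tag{E.2}$$

**Proof of part 1.** With $L,\psi,q$ as in case (C),

$$\psi''-b^2\psi+\alpha q'=0,\qquad s(q-\gamma\psi')-\kappa q''=s\big(\gamma L'+p(1-x)w(0)\big).$$

Pair the second equation with $q$ and use the first. By (13),

$$\Big|s\Big(\|q\|^2+\frac\gamma\alpha\big(\|\psi'\|^2+b^2\|\psi\|^2\big)\Big)+\kappa\|q'\|^2\Big|\le C|s|\,\|w\|_\infty\|q\|.$$

For large $s$ in the half-plane we have $|\arg s|\le2\pi/3$. It follows that $\|\varphi\|_{H^1}+\|u\|\le C\|w\|_\infty$.

Also $\lambda_\pm=\pm\tau s+O(1)$, so (E.1) holds because $Q_2\ne\tau$. Then (E.2) gives $|s|\|w\|_\infty\le C|\xi(1)|$ for large $s$. Hence $D(s)\ne0$ and $N/D=O(1/s)$ there.

**Proof of part 2.** Let $\Theta(s;b^2,\alpha,\gamma)$ be the entire characteristic determinant of

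$$\varphi''-b^2\varphi+\alpha u'=0,\quad\kappa u''=su-\gamma s\varphi',\quad\varphi'(0)=\varphi(1)=u(0)=u(1)=0.\tag{E.3}$$

We distinguish three kinds of common zeros of $N$ and $D$.

*(a) Zeros with $s\Theta\ne0$.* Let $\Pi$ be complex. Let $\mathcal O\subset\mathbb C^8$ be the connected open set of points $(s,k_2,b^2,\alpha,\gamma,p,Q_1,R)$ with $sR\Theta\ne0$.

On $\mathcal O$, the function $w$ determines $\varphi$ and $u$. Moreover $\|\varphi\|_{H^1}\le C\|w\|_\infty$ locally uniformly. To see this, write their equations as a first-order system for $(\varphi,\varphi'+b^2w,u,u')$, whose data contain no derivative of $w$.

Over a compact subset of $\mathcal O$, let $|k_1|\to\infty$. Then (E.1) holds and $|\lambda_+-\lambda_-|\to\infty$. By (E.2), the functional $w'(1)-\lambda_-w(1)$ is injective on $\mathcal S$. It is a combination of $\theta$ and $\xi(1)$, so $(N,D)\ne(0,0)$.

Thus the analytic set $\mathcal Z=\{N=D=0\}\subset\mathcal O\times\mathbb C_{k_1}$ projects properly into $\mathcal O$, with finite fibres. By Remmert's proper mapping theorem [22], its image is an analytic set.

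This image is not all of $\mathcal O$. Take $s=R=1$ and $k_2=b=\alpha=\gamma=p=0$, and put $l^2=\epsilon-k_1$. Then $u=0$ and $\varphi\equiv-w(1)$, and the problem reduces to

$$w''=l^2w,\qquad w'(0)+(Q_1+Q_2)w(0)+w(1)=0.$$

No nonzero solution has $w(1)=w'(1)=0$. A common zero therefore requires $\dim\mathcal S=2$, that is,

$$\frac{\sinh l}{l}=-1,\qquad Q_1+Q_2=-\cosh l.$$

For all but countably many $Q_1$, no $l$ satisfies both.

Hence $\dim\mathcal Z\le7$. The projection of $\mathcal Z$ to the parameter space $\mathbb C^8$ lies in a countable union of complex submanifolds of dimension at most seven. Each of these meets $\mathbb R^8$ in a null set.

*(b) The point $s=0$.* For $b=\alpha=k_2=Q_1=0$, a static solution with $\theta=0$ vanishes. So $N(0)$ is a nonzero entire function of $\Pi$, and it is nonzero almost everywhere.

*(c) Zeros of $\Theta$.* Fix real $b>0$ and $\alpha\ne0$. The first equation of (E.3) gives $\varphi'=-\alpha\Gamma u$, where $\Gamma$ is bounded, self-adjoint and nonnegative on $L^2$. The second becomes $s(I+\alpha\gamma\Gamma)u=\kappa u''$.

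Let $T=-\kappa\partial_x^2$ with Dirichlet conditions. The zeros of $\Theta$ are the negatives of the eigenvalues of

$$T^{1/2}(I+\alpha\gamma\Gamma)^{-1}T^{1/2}.$$

In $\gamma$, this is a self-adjoint holomorphic family of type (B) with compact resolvent. All its eigenvalues can therefore be enumerated by functions analytic on the half-line $\alpha\gamma\ge0$ [23, Ch. VII, §§3–4]. Call the corresponding zeros $s_n(\gamma)$, so that $s_n(0)=-\kappa\pi^2n^2$.

At $\gamma=0$, the value $N(s_n(0))$ is an entire function of the other parameters. It is not identically zero. Indeed, take $b=k_2=0$, $\alpha=p=1$ and $k_1=\epsilon s_n(0)$. A solution with $\theta=0$ then has

$$u=c\sin n\pi x,\qquad w(0)=0,\qquad w'=\varphi=\frac{c\,(\cos n\pi x-(-1)^n)}{n\pi}.$$

The condition $w(1)=0$ forces $c=0$, so the solution vanishes.

Consequently, for almost all values of the other parameters, $N(s_n(0))\ne0$ for every $n$. Each analytic function $\gamma\mapsto N(s_n(\gamma))$ then has at most countably many zeros. Fubini's theorem completes the proof. ∎

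## References

[1] C. Wang and J. Wang, "Output-feedback boundary control of thermally and flow-induced vibrations in slender Timoshenko beams," arXiv:2503.21281, 2025.

[2] M. Krstic, A. A. Siranosian, and A. Smyshlyaev, "Backstepping boundary controllers and observers for the slender Timoshenko beam: Part I—Design," *Proc. American Control Conf.*, 2006.

[3] M. Krstic, B.-Z. Guo, A. Balogh, and A. Smyshlyaev, "Control of a tip-force destabilized shear beam by observer-based boundary feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[4] C. Wang, Y. Huang, and J. Wang, "Rapid vibration suppression and trajectory tracking of a serial manipulator with multi-flexible links," arXiv:2605.17477, 2026.

[5] J. U. Kim and Y. Renardy, "Boundary control of the Timoshenko beam," *SIAM J. Control Optim.*, vol. 25, 1987.

[6] G. Chen, R. Vazquez, and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Autom. Control*, vol. 69, 2024.

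[7] S. Schmidt, N. Gehring, and A. Irscheid, "Flatness-based control of a Timoshenko beam," arXiv:2603.29490, 2026.

[8] W. Krabs and G. M. Sklyar, "On the controllability of a slowly rotating Timoshenko beam," *Z. Anal. Anwend.*, vol. 18, 1999.

[9] M. Gugat, "Controllability of a slowly rotating Timoshenko beam," *ESAIM Control Optim. Calc. Var.*, vol. 6, 2001.

[10] M. J. Balas, "Feedback control of flexible systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[11] Y. Tang, C. Prieur, and A. Girard, "Tikhonov theorem for linear hyperbolic systems," *Automatica*, vol. 57, 2015.

[12] J. E. Lagnese, *Boundary Stabilization of Thin Plates*. SIAM, 1989.

[13] J. K. Hale and S. M. Verduyn Lunel, "Strong stabilization of neutral functional differential equations," *IMA J. Math. Control Inform.*, vol. 19, 2002.

[14] H. Logemann, R. Rebarber, and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, vol. 34, 1996.

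[15] J. E. Muñoz Rivera and R. Racke, "Mildly dissipative nonlinear Timoshenko systems—global existence and exponential stability," *J. Math. Anal. Appl.*, vol. 276, 2002.

[16] P. R. de Lima, "Lack of exponential stability for thermoelastic Timoshenko and Bresse systems with full homogeneous Dirichlet boundary conditions," arXiv:2610.15890, 2026.

[17] H. Lhachemi, C. Prieur, and E. Trélat, "Stabilization of a wave-heat cascade system," arXiv:2601.16610, 2026.

[18] B. Helffer and J. Sjöstrand, "From resolvent bounds to semigroup bounds," arXiv:1001.4171, 2010.

[19] Z. Liu and S. Zheng, *Semigroups Associated with Dissipative Systems*. Chapman & Hall/CRC, 1999.

[20] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995.

[21] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth, "On the Lambert W function," *Adv. Comput. Math.*, vol. 5, 1996.

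[22] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[23] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
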